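\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\def\MGT{M^{\mathrm{GT}}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\I{\mathbb{I}}
\def\B{\mathbb{B}}

\begin{document}

\title{Minimax Risk for the Missing Mass of a Convex Hull}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $n$ points are drawn uniformly from an unknown convex body in a fixed dimension $d\ge2$. The probability outside their convex hull is to be estimated under squared error. The Good-Turing estimator, which is the fraction of points that are vertices of the hull, is shown to be locally asymptotically minimax at every convex body, with the exact constant and with no assumption on the boundary. The local alternatives are convex subsets that lack only a small fraction of the expected missing volume. The minimax risk over all convex bodies is found to be $(\gamma_d+o(1))n^{-(d+3)/(d+1)}$ for an explicit $\gamma_d$, with $\gamma_2\approx3.383$. The same results hold for estimating the volume of the body under squared relative error. The studentized Good-Turing error is asymptotically normal, uniformly over convex bodies.
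\end{abstract}

\section{Introduction}

The missing mass of a sample is the probability that the next observation is new. For points in Euclidean space, it is natural to call a point new if it falls outside the convex hull of the sample. When the distribution is carried by finitely many points of a sphere, this is the usual missing mass of an alphabet. When the distribution is uniform on an unknown convex body, estimating the missing mass amounts to estimating the volume of the body. This is a basic problem of geometric inference, going back to Ripley and Rasson~\cite{RR77}.

Fix $d\ge2$. We write $|A|$ for the volume of $A\subset\mathbb{R}^d$ and $[A]$ for its convex hull. Let $K$ be a convex body, that is, a compact convex set with nonempty interior. Let $X^n=(X_1,\ldots,X_n)$ be independent and uniform on $K$. The missing mass and its mean are
\[
M_n\triangleq1-\frac{|[X^n]|}{|K|},\qquad m_n=m_n(K)\triangleq\E M_n .
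\]
The risk of an estimator $\hat M(X^n)$ and the minimax risk are
\[
R_n(\hat M,K)\triangleq\E(\hat M-M_n)^2,\qquad R_n^*\triangleq\inf_{\hat M}\sup_KR_n(\hat M,K).
\]
The difficulty of the problem depends strongly on the shape of $K$, so we also use a local risk. For $0<\varepsilon\le1$, let
\[
\mathcal N_{n,\varepsilon}(K)\triangleq\{\text{convex bodies }L\subset K:\ |K\setminus L|\le\varepsilon\, m_n(K)|K|\},
\qquad
R^*_{n,\varepsilon}(K)\triangleq\inf_{\hat M}\sup_{L\in\mathcal N_{n,\varepsilon}(K)}R_n(\hat M,L).
\]
Here the estimator may depend on $K$ and $\varepsilon$. For small $\varepsilon$, it is thus handed a much better approximation of the true body than the sample hull provides. We determine both minimax risks to first order.

\subsection{Good-Turing estimator and previous results}

Let $N_n$ be the number of vertices of $[X^n]$. A vertex is a sample point that is new relative to the others, so vertices play the role of symbols seen once. The analogue of the Good-Turing estimator~\cite{Good53} is
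\[
\MGT\triangleq N_n/n ,
\]
and Efron's identity~\cite{Efron65} states that $\E\MGT=m_{n-1}$.

For alphabets, Rajaraman, Thangaraj and Suresh~\cite{RTS17} placed the minimax risk asymptotically between $0.25/n$ and $0.6179/n$. They asked for better priors, and whether Good-Turing can be beaten. Acharya, Bao, Kang and Sun~\cite{ABKS18} showed that its worst-case constant is about $0.608$, while the minimax constant for uniform distributions of unknown support size is about $0.570$. Yi and You~\cite{YY26} recently proved that $0.608$ is the minimax constant over all discrete distributions. On an alphabet, therefore, knowing that the distribution is uniform allows one to improve on Good-Turing.

For convex bodies, Gayraud~\cite{Gayraud97} found the minimax rate for the volume, which is $n^{-(d+3)/(d+1)}$ in squared error. The closest work to ours is that of Baldin and Rei\ss~\cite{BR16}. For a Poisson sample of known intensity, they add to the volume of the hull the number of vertices divided by the intensity. They prove that this estimator attains the minimax rate and has the least variance among \emph{unbiased} estimators. For unknown intensity they propose
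\begin{equation}\label{eq:vol}
\hat v\triangleq\frac{n+1}{n+1-N_n}\,|[X^n]| .
\end{equation}
Last and Molchanov~\cite{LM25} extend the Poisson estimator to general hull operators, and Grygierek~\cite{Gry21} proves its asymptotic normality for smooth bodies. The accuracy of $N_n/n$ for more general distributions is studied in~\cite{CDH25,GC26}.

These results do not say whether a biased estimator can have a smaller worst-case constant. Nor do they say how well an arbitrary estimator can do near a given body. The usual efficiency theory does not apply directly, because the unknown parameter is the support of the distribution.

\subsection{New results}

Throughout, $d\ge2$ is fixed and all $o(\cdot)$ terms are uniform over convex bodies. In Theorem~\ref{thm:GT}, we show that
\[
R_n(\MGT,K)=(1+o(1))\frac{m_n(K)}{n},
\]
and that the risk is hardly larger on $\mathcal N_{n,\varepsilon}(K)$ when $\varepsilon$ is small. Our main result, Theorem~\ref{thm:local}, is the matching lower bound for all estimators: for every fixed $\varepsilon$,
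\[
R^*_{n,\varepsilon}(K)\ge(1-o(1))\frac{m_n(K)}{n}.
\]
So, as $n\to\infty$ and then $\varepsilon\to0$, Good-Turing attains the local minimax risk at every convex body, whatever the rate at that body may be. For a polygon with $k$ sides, for example, $m_n/n$ is asymptotic to $(2k/3)(\ln n)/n^2$ \cite{RS63}. The neighborhood of a polytope contains bodies with many facets, so the bound does not cover models in which the number of facets is known to be bounded.

In Theorem~\ref{thm:global}, we deduce that
\begin{equation}\label{eq:gamma}
R_n^*=\frac{\gamma_d+o(1)}{n^{(d+3)/(d+1)}},\qquad
\gamma_d\triangleq\frac{d(d^2+d+2)(d^2+1)}{2(d+3)(d+1)!}\,
\Gamma\Big(\frac{d^2+1}{d+1}\Big)\Big(\frac{(d+1)\kappa_d}{\kappa_{d-1}}\Big)^{2/(d+1)},
\end{equation}
where $\kappa_d$ is the volume of the unit ball $\B$ of $\mathbb{R}^d$. In particular, $\gamma_2\approx3.383$ and $\gamma_3\approx4.477$. All three theorems also hold for estimating $|K|$ under squared relative error, with \eqref{eq:vol} as the optimal estimator. Finally, Theorem~\ref{thm:clt} shows that $(N_n-nM_n)/\sqrt{N_n}$ is asymptotically standard normal, uniformly in $K$.

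The lower bound comes from a prior that makes many small, rare cuts in the body. We approximate the Good-Turing error by a linear combination of the likelihood ratios of such cuts. We then use its coefficients to tilt the probabilities with which the cuts are made. This turns Barankin's bound for unbiased estimators~\cite{Barankin49} into a bound for all estimators. The idea that an unbiased estimator becomes efficient in a rich enough mixture model appears in Zhang~\cite{Zhang05}, and mixtures are used for alphabets in~\cite{YY26}. Those mixtures have independent coordinates, whereas our cuts overlap.

Section~\ref{sec:upper} computes the Good-Turing risk. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:clt} proves the normal limit.

\section{Risk of the Good-Turing Estimator}\label{sec:upper}

The letters $c,C$ denote positive constants that depend only on $d$ and on any subscripts. They may change from line to line. The letter $H$ always denotes a closed halfspace. We use John's theorem in two forms. Every convex body $Q$ contains an ellipsoid of volume at least $d^{-d}|Q|$. Every origin-symmetric convex body $S$ satisfies $\B\subset S\subset\sqrt d\,\B$ in suitable linear coordinates.

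\subsection{Depth in a convex body}

For $x\in K$, define
\[
S_x\triangleq(K-x)\cap(x-K),\qquad u(x)\triangleq|S_x|,\qquad
K_t\triangleq\{x\in K:u(x)\ge t\},\qquad w(t)\triangleq|\{x\in K:u(x)\le t\}| .
\]
The set $x+S_x$ is the Macbeath region of $x$. The function $u$ is continuous and vanishes exactly on $\partial K$. By the Brunn--Minkowski inequality, $u^{1/d}$ is concave, so $K_t$ is compact and convex. The next two lemmas are variants of known facts about Macbeath regions~\cite{ELR70,BL88}. We prove them in the forms that we need.

\begin{lemma}\label{lem:geom}
Let $x$ be an interior point of $K$.
\begin{enumerate}
\item[(a)] Every $H\ni x$ has $|K\cap H|\ge u(x)/2$, and some $H\ni x$ has $K\cap H\subset x+dS_x$.
\item[(b)] Every convex body $Q\subset K$ contains a set of volume at least $c|Q|$ on which $u\ge c|Q|$.
\item[(c)] For $s\ge2$, there is a family of at most $Cs^{2d}$ subsets of $K\cap(x+sS_x)$, each of volume at least $cs\,u(x)$, with the following property. Every $H\ni x$ with $K\cap H\not\subset x+sS_x$ contains a member of the family.
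\item[(d)] If $s>0$ and $y\in x+sS_x$ is an interior point of $K$, then $S_y\subset(1+s)S_x$ and $S_x\subset C(1+s)^{d-1}\frac{u(x)}{u(y)}S_y$. If $s<1$, then also $(1-s)S_x\subset S_y$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) A halfspace containing $x$ contains at least half of $x+S_x$. For the second claim, suppose that $x\in[K\setminus(x+dS_x)]$. By Carath\'eodory's theorem, $x=ty+(1-t)z$ with $y\in K\setminus(x+dS_x)$, $z\in K$ and $t\ge1/(d+1)$. Then $x\pm(y-x)/d\in K$, which contradicts the choice of $y$. Hence some $H$ with $x\in\partial H$ has its interior disjoint from $K\setminus(x+dS_x)$. Taking closures gives the claim.

(b) Shrink a John ellipsoid of $Q$ by the factor $1/2$ about its center. For each $y$ in the smaller ellipsoid, $S_y$ contains a translate of that ellipsoid.

(c) Use coordinates in which $x=0$ and $\B\subset S_x\subset\sqrt d\,\B$. For $H$ as stated, the convex set $K\cap H\cap sS_x$ contains a point $y$ with $s\le\|y\|\le s\sqrt d$. It also contains a ball of radius $1/2$ about some $p$ with $\|p\|=1/2$. It therefore contains the $1/4$-neighborhood of the segment from $p$ to $(p+y)/2$. Move both endpoints to a fixed $1/8$-net of $s\sqrt d\,\B$. The new segment has length at least $s/4$, and its $1/8$-neighborhood still lies in $K\cap H\cap sS_x$. There are at most $Cs^{2d}$ such neighborhoods, and each has volume at least $cs|S_x|$.

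(d) The point $z=x-(y-x)/s$ lies in $K$. If $y\pm h\in K$, then
\[
x\pm\frac{h}{1+s}=\frac{(y\pm h)+sz}{1+s}\in K .
\]
Thus $A\triangleq S_y/(1+s)\subset S_x$. Take coordinates with $\B\subset A\subset\sqrt d\,\B$. For $h\in S_x$, we have $|S_x|\ge|[\B\cup\{h\}]|\ge c\|h\|\,|A|$. Hence $S_x\subset C(|S_x|/|A|)A$, which is the second inclusion. The last one follows from $sS_x+(1-s)S_x=S_x$.
\end{IEEEproof}

Part (d) limits how many dilated Macbeath regions can contain a given interior point $y$:
\begin{equation}\label{eq:overlap}
\big|\{x\in K:\ y\in x+sS_x,\ u(x)\le r\}\big|\le\Big(\frac{C(1+s)^d\,r}{u(y)}\Big)^du(y).
\end{equation}

\begin{lemma}\label{lem:wet}
For all $t>0$, $w(2t)\le Cw(t)$. If $K_1\ne\emptyset$, then $w(\delta)\le d\,\delta^{1/d}w(1)$ for $0<\delta<1$.
\end{lemma}
\begin{IEEEproof}
Let $t<u(x)\le2t$. Take the halfspace given by Lemma~\ref{lem:geom}(a), and translate it into itself until it cuts off volume $t/2$ from $K$. By parts (a) and (b), this cap contains a set of volume at least $ct$ on which $ct\le u\le t$. Consider the pairs $(x,y)$ with
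\[
t<u(x)\le2t,\qquad ct\le u(y)\le t,\qquad y\in x+dS_x .
\]
Their measure is at least $ct\,(w(2t)-w(t))$, and by \eqref{eq:overlap} it is at most $Ct\,w(t)$. This proves the first claim.

For the second, fix $z\in K_1$ and parametrize each segment from $z$ to $\partial K$ by $t\in[0,1]$. Let $t_1$ be the last parameter with $u\ge1$. By concavity, $u\le\delta$ forces $1-t\le\delta^{1/d}(1-t_1)$. Under the radial density $d\,t^{d-1}$, this range has measure at most $d\,\delta^{1/d}(1-t_1^d)$. The range $t>t_1$, where $u<1$, has measure $1-t_1^d$. Integrating over the segments completes the proof.
\end{IEEEproof}

\subsection{Poisson samples}

Let $\eta$ be a Poisson process of unit intensity on $K$, so that $|K|$ plays the role of the sample size. Put
\[
q(x)\triangleq\P(x\notin[\eta]),\qquad V=V(K)\triangleq\int_Kq(x)\,dx .
\]
Split a John ellipsoid of $x+S_x$ into its $2^d$ orthants. If each of them contains a point of $\eta$, then $x\in[\eta]$. Together with Lemma~\ref{lem:geom}(a), this gives
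\begin{equation}\label{eq:q}
e^{-d^du(x)}\le q(x)\le2^de^{-cu(x)} .
\end{equation}
In particular, $w(1)\le CV$. For $r\ge1$, $a>0$ and $0<\delta<1$, Lemma~\ref{lem:wet} now yields
\begin{equation}\label{eq:tight}
w(r)\le Cr^CV,\qquad\int_{u>r}e^{-au(x)}dx\le\frac{C_aV}{r},\qquad w(\delta)\le C\delta^{1/d}V .
\end{equation}
The second bound follows from the first by summing over dyadic ranges of $u$. Only the third needs $K_1\neq\emptyset$, which holds for large $|K|$ by Lemma~\ref{lem:geom}(b).

For $s\ge2$, let $\mathcal E(x,s)$ be the event that every $H\ni x$ containing no point of $\eta\cap(x+sS_x)$ satisfies $K\cap H\subset x+sS_x$. By Lemma~\ref{lem:geom}(c) and a union bound,
\begin{equation}\label{eq:local}
\P(\mathcal E(x,s)^c)\le Cs^{2d}e^{-cs\,u(x)} .
\end{equation}
We first use these estimates to show that a small cut cannot increase $V$ by much.

\begin{lemma}\label{lem:cont}
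There is a function $\omega$, depending only on $d$, with $\omega(\varepsilon)\to0$ as $\varepsilon\to0$, for which the following holds. If $K_1\ne\emptyset$ and $L\subset K$ is a convex body with $|K\setminus L|\le\varepsilon V(K)$, then $V(L)\le(1+\omega(\varepsilon))V(K)$.
\end{lemma}
\begin{IEEEproof}
Let $D=K\setminus L$, and let $u_L,q_L$ be the functions associated with $L$ and $\eta\cap L$. Fix $r\ge1$, $s\ge2$ and $\delta,\tau\in(0,1)$, and put $r'=2^{d+2}d^dr$. We bound the integral of $q_L$ over four sets that cover $L$.

By \eqref{eq:q} and \eqref{eq:tight}, the set $\{u_L>r\}$ contributes at most $CV(L)/r$, and the set $\{u<\delta\}$ contributes at most $C\delta^{1/d}V$.

Next, suppose that $0<u_L(x)\le r$ and $u(x)>r'$. Some $H\ni x$ has $|L\cap H|\le d^dr$, and $H$ contains at least half of $x+S_x/2$. Hence $|D\cap(x+S_x/2)|\ge2^{-d-2}u(x)$. For $y\in x+S_x/2$, Lemma~\ref{lem:geom}(d) gives $x\in y+S_y$ and $u(y)\le Cu(x)$. The volume of this third set is therefore at most
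\[
C\int_K\frac{|D\cap(x+S_x/2)|}{u(x)}\,dx\le C\int_D\frac{|y+S_y|}{u(y)}\,dy=C|D| .
\]

Finally, suppose that $\delta\le u(x)\le r'$, and let $Q=K\cap(x+sS_x)$. If $x\notin[\eta\cap L]$, if $\eta$ misses $D\cap Q$, and if $\mathcal E(x,s)$ holds, then $x\notin[\eta]$. Thus
\[
q_L(x)\le q(x)+Cs^{2d}e^{-cs\delta}+|D\cap Q| .
\]
By concavity, $u\ge\tau^d\delta$ on $x+(1-\tau)(Q-x)$. The rest of $Q$ has volume at most $d\tau s^dr'$. The contribution of the points of $D$ with $u\ge\tau^d\delta$, integrated over $x$, is at most $C_{r,\delta,s,\tau}|D|$ by \eqref{eq:overlap}.

Since $w(r')\le C_rV$, the four bounds add up to
\[
\Big(1-\frac Cr\Big)\frac{V(L)}{V}\le1+C\delta^{1/d}+C_rs^{2d}e^{-cs\delta}+C_r\tau s^d+C_{r,\delta,s,\tau}\,\varepsilon .
\]
Choosing $r,\delta,s,\tau,\varepsilon$ in this order proves the lemma.
\end{IEEEproof}

\subsection{Risk for a fixed sample size}

The problem is invariant under scaling, so we may choose the volume of $K$ freely.

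\begin{lemma}\label{lem:fixed}
The following statements hold uniformly in $K$.
\begin{enumerate}
\item[(a)] If $|K|=(1+o(1))n$, then $V(K)=(1+o(1))\,nm_n$.
\item[(b)] $0\le m_{n-1}-m_n\le Cm_n/n$.
\item[(c)] With probability $1-O(n^{-10})$, both $M_n$ and $N_n/n$ are at most $Cn^{-1/(2d)}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $q_j(x)=\P(x\notin[X^j])$. If $x\in[X^j]$, call a sample point indispensable for $x$ if its deletion leaves $x$ outside the hull. By Carath\'eodory's theorem, at most $d+1$ points are indispensable. None is if each orthant used for \eqref{eq:q} contains two points. By exchangeability and the orthant argument,
\begin{equation}\label{eq:qj}
0\le q_{j-1}(x)-q_j(x)\le\frac Cj\,e^{-cju(x)/|K|},\qquad q_j(x)\le2^de^{-cju(x)/|K|}.
\end{equation}
We have $q=\E q_J$, where $J$ is Poisson with mean $|K|$. In case (a), $J/n\to1$ in probability, so \eqref{eq:qj} gives $\sup_x|q(x)-q_n(x)|=o(1)$. For every fixed $r\ge1$, it follows from \eqref{eq:tight} that
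\[
\big|\,|K|m_n-V\big|\le o(1)\,w(r)+CV/r .
\]
This proves (a). For (b), take $|K|=j=n$, integrate the first bound in \eqref{eq:qj}, and use \eqref{eq:tight} and (a).

For (c), take $|K|=n$. Then $\max u\ge cn$, and concavity gives $w(\sqrt n)/n\le Cn^{-1/(2d)}$. The Chernoff bound controls the number of sample points in $\{u\le\sqrt n\}$. In the rest of $K$, the expected missing volume and the expected number of vertices are at most $Cne^{-c\sqrt n}$, and Markov's inequality applies.
\end{IEEEproof}

Efron's identity gives $m_n\ge1/(n+1)$. The exceptional event in (c) is therefore negligible in the calculations below.

Let $I_i$ indicate that $X_i$ is a vertex, and let $M^{(i)}$ be the missing mass of the sample without $X_i$. Then $\bar I_i\triangleq I_i-M^{(i)}$ has mean zero given the other points, and
\begin{equation}\label{eq:split}
\MGT-M_n=\frac1n\sum_{i=1}^n\bar I_i+\frac1n\sum_{i=1}^n(M^{(i)}-M_n).
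\end{equation}
By the bound on indispensable points, the last term lies in $[0,(d+1)/n]$. Its mean is $m_{n-1}-m_n$, so its second moment is $O(m_n/n^2)$. By Lemma~\ref{lem:fixed},
\[
\E\bar I_1^2=\E[M_{n-1}(1-M_{n-1})]=(1+o(1))m_n .
\]
For the covariances, let $Y=\{X_3,\ldots,X_n\}$ have missing mass $M(Y)$, and put
\[
g(x,y)=\I\big(x\in[Y\cup\{y\}]\setminus[Y]\big),\qquad h(y)=\frac1{|K|}\int_Kg(x,y)\,dx\le M(Y).
\]
Since $I_1=\I(X_1\notin[Y])-g(X_1,X_2)$, and similarly for $I_2$, conditional centering gives
\[
\E\bar I_1\bar I_2=\E\big[(g(X_1,X_2)-h(X_2))(g(X_2,X_1)-h(X_1))\big].
\]
Adding a point to a compact convex set $Q$ creates at most one extreme point outside $Q$. Hence
\begin{equation}\label{eq:anti}
x,y\notin Q,\quad x\in[Q\cup\{y\}],\quad y\in[Q\cup\{x\}]\quad\Longrightarrow\quad x=y .
\end{equation}
So $g(X_1,X_2)g(X_2,X_1)=0$ almost surely, and
\[
|\E\bar I_1\bar I_2|\le3\,\E[M(Y)g(X_1,X_2)]\le o(1)(m_{n-2}-m_{n-1})+O(n^{-10})=o(m_n/n).
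\]
Substituting in \eqref{eq:split} shows that the risk is $(1+o(1))m_n/n$.

The volume estimator \eqref{eq:vol} satisfies
\[
\frac{\hat v}{|K|}-1=\frac{n}{n+1-N_n}\Big(\MGT-M_n-\frac{M_n}n\Big).
\]
The first factor is at most $n$, and it is $1+o(1)$ outside the exceptional event. So the mean squared relative error is also $(1+o(1))m_n/n$.

Finally, let $|K|=n$ and $L\in\mathcal N_{n,\varepsilon}(K)$. Then $|L|=(1+o(1))n$, and $|K\setminus L|\le2\varepsilon V(K)$ for large $n$. Lemmas~\ref{lem:cont} and~\ref{lem:fixed}(a) bound $m_n(L)$ in terms of $m_n(K)$, and we obtain the following.

\begin{theorem}\label{thm:GT}
Fix $d\ge2$ and $\varepsilon\in(0,1]$. Uniformly over convex bodies $K\subset\mathbb{R}^d$,
\[
R_n(\MGT,K)=(1+o(1))\frac{m_n(K)}n,\qquad
\sup_{L\in\mathcal N_{n,\varepsilon}(K)}R_n(\MGT,L)\le(1+\omega(2\varepsilon)+o(1))\frac{m_n(K)}n .
\]
The same statements hold for the mean squared relative error of the volume estimator \eqref{eq:vol}.
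\end{theorem}

\section{Lower Bounds on the Minimax Risk}\label{sec:lower}

We first bound the risk of estimating the volume from a Poisson sample, and then return to the missing mass. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable. By Jensen's inequality, all lower bounds also cover randomized estimators.

\subsection{A prior made of rare cuts}

Let $\zeta$ be a Poisson process of unit intensity on a convex body $L$. Removing a set $B$ from $L$ has likelihood ratio $e^{|B|}\I(\zeta\cap B=\emptyset)$. Given measurable sets $B_1,\ldots,B_k\subset L$ and real numbers $a_1,\ldots,a_k$, put
\begin{equation}\label{eq:Psi}
\Psi\triangleq\sum_{\alpha=1}^ka_\alpha\big(e^{|B_\alpha|}\I(\zeta\cap B_\alpha=\emptyset)-1\big),\qquad
\Delta\triangleq-\sum_{\alpha=1}^ka_\alpha|B_\alpha| .
\end{equation}
Barankin's bound says that an estimator of the volume that is unbiased at $L$ and at each $L\setminus B_\alpha$ has standard deviation at least $|\Delta|/\|\Psi\|_2$ at $L$. The next lemma removes the assumption of unbiasedness when the cuts are small and spread out. For $\xi\in\{0,1\}^k$, let $L_\xi\triangleq L\setminus\bigcup_{\alpha:\xi_\alpha=1}B_\alpha$.

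\begin{lemma}\label{lem:prior}
Let $b\ge1$ and $0<p\le1/4$. Suppose that $|B_\alpha|\le b$ and $|a_\alpha|\le b$ for all $\alpha$, and that each $B_\alpha$ meets at most $b$ of the sets. Then there is a prior on $\xi$ under which every estimator $T$, based on a Poisson process of unit intensity on $L_\xi$, satisfies
\[
\big\|T-|L_\xi|\big\|_2\ge\frac{|\Delta|-C_b\,pk}{\big(\|\Psi\|_2^2+C_b\,pk+C_b\,p^{-2}\big)^{1/2}}-C_b\sqrt{pk}.
\]
The prior is a mixture of product laws, in each of which $\P(\xi_\alpha=1)\le2p$ for all $\alpha$.
\end{lemma}
\begin{IEEEproof}
Let $t_0=p/(2b)$, and draw $t\in[-t_0,t_0]$ from the density $t_0^{-1}\cos^2(\pi t/(2t_0))$. This density has Fisher information $\pi^2/t_0^2$. Given $t$, let the $\xi_\alpha$ be independent Bernoulli variables with means $p_\alpha=p+ta_\alpha$. Write $\xi^\alpha$ for $\xi$ with coordinate $\alpha$ set to $1$, and let $\tilde a_\alpha=a_\alpha/(1-p_\alpha)$. For every function $\phi$,
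\begin{equation}\label{eq:deriv}
\frac{d}{dt}\E_t\phi(\xi)=\sum_\alpha\tilde a_\alpha\,\E_t[\phi(\xi^\alpha)-\phi(\xi)] .
\end{equation}
Note that $\tilde a_\alpha=a_\alpha+O_b(p)$, and that $B_\alpha\subset L_\xi$ with probability at least $1-2bp$. The mean volume $\mu(t)=\E_t|L_\xi|$ therefore satisfies
\[
\mu'(t)=-\sum_\alpha\tilde a_\alpha\E_t|B_\alpha\cap L_\xi|=\Delta+O_b(pk).
\]

Relative to the Poisson process on $L$, the data have density $\Lambda_\xi(\zeta)=e^{|L\setminus L_\xi|}\I(\zeta\subset L_\xi)$ given $\xi$. Given only $t$, their density is the average of $\Lambda_\xi$ over $\xi$. This is a positive polynomial in $t$ that depends on $\zeta$ through finitely many indicators. We have
\[
\Lambda_{\xi^\alpha}=\Lambda_\xi\,e^{|B_\alpha\cap L_\xi|}\I(\zeta\cap B_\alpha=\emptyset).
\]
By \eqref{eq:deriv}, the score for $t$ is thus the conditional expectation, given the data, of
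\[
\sum_\alpha\tilde a_\alpha\big(e^{|B_\alpha\cap L_\xi|}\I(\zeta\cap B_\alpha=\emptyset)-1\big).
\]
Jensen's inequality bounds the Fisher information by the second moment of this sum:
\[
I(t)\le\sum_{\alpha,\beta}\tilde a_\alpha\tilde a_\beta\,\E_t\big[e^{|B_\alpha\cap B_\beta\cap L_\xi|}-1\big]
=\sum_{\alpha,\beta}a_\alpha a_\beta\big(e^{|B_\alpha\cap B_\beta|}-1\big)+O_b(pk)=\|\Psi\|_2^2+O_b(pk).
\]
Here we used that at most $bk$ terms are nonzero. The van Trees inequality~\cite{GL95} gives
\[
\E(T-\mu(t))^2\ge\frac{(\E\mu'(t))^2}{\E I(t)+\pi^2/t_0^2}.
\]
Changing one $\xi_\alpha$ changes $|L_\xi|$ by at most $b$, so the Efron--Stein inequality gives $\E(|L_\xi|-\mu(t))^2\le2pkb^2$. The triangle inequality completes the proof.
\end{IEEEproof}

\subsection{Localizing the Good-Turing error}\label{sec:loc}

We now look for cuts that make $\Psi$ close to the Good-Turing error. The first step is to replace this error by a sum of local terms.

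For a bounded measurable $f(x,\eta)$, define
\[
\mathcal I(f)\triangleq\sum_{x\in\eta}f(x,\eta\setminus\{x\})-\int_Kf(x,\eta)\,dx,\qquad
D_yf(x)\triangleq f(x,\eta\cup\{y\})-f(x,\eta).
\]
The Mecke formula gives $\E\,\mathcal I(f)=0$ and the standard identity~\cite{Last16}
\begin{equation}\label{eq:iso}
\E\,\mathcal I(f)\mathcal I(g)=\E\int_Kfg\,dx+\E\int_K\int_KD_yf(x)\,D_xg(y)\,dx\,dy .
\end{equation}
Let $G=K\setminus[\eta]$ and $Z=\mathcal I(\I(x\in G))$. Thus $Z$ is the number of vertices of $[\eta]$ minus the missing volume. By \eqref{eq:anti}, the double integral vanishes in this case and $\E Z^2=V$, as in~\cite{BR16,LM25}.

Fix $\theta\in(0,1/10)$, and assume that $V$ is large in terms of $\theta$. By \eqref{eq:q}--\eqref{eq:local}, we can choose $\delta<1<r_0$ and then $s_0\ge2$, depending only on $d$ and $\theta$, such that
\begin{equation}\label{eq:choice}
w(\delta)+\int_{u>r_0}q(x)\,dx\le\theta V,\qquad\int_{\delta\le u\le r_0}\P(\mathcal E(x,s_0)^c)\,dx\le\theta V .
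\end{equation}
Put $r=3s_0^dr_0$. Since $\max u\ge c|K|\ge cV$, the set $K_r$ is a convex body. We discard the shallow part of $K$ and add the core $K_r$ to the hull:
\[
L\triangleq K_\delta,\qquad\zeta\triangleq\eta\cap L,\qquad Q(\zeta)\triangleq[\zeta\cup K_r],\qquad
G^*\triangleq L\setminus Q(\zeta),\qquad Z^*\triangleq\mathcal I(\I(x\in G^*)).
\]
The symbols $u$ and $S_x$ continue to refer to $K$.

\begin{lemma}\label{lem:star}
We have $\E|G\setminus G^*|\le2\theta V$ and
\[
(1-2\theta)V\le\E(Z^*)^2=\E|G^*|\le(1+\omega(\theta))V .
\]
If $B\subset L$ and $L\setminus B$ is a convex set containing $K_r$, then $\E[Z^*e^{|B|}\I(\zeta\cap B=\emptyset)]=-|B|$.
\end{lemma}
\begin{IEEEproof}
Suppose that $x\in G$, that $\delta\le u(x)\le r_0$, and that $\mathcal E(x,s_0)$ holds. Then some $H\ni x$ misses $\eta$ and has $|K\cap H|\le s_0^dr_0<r/2$. By Lemma~\ref{lem:geom}(a), $H$ also misses $K_r$, so $x\in G^*$. Now \eqref{eq:choice} gives the first claim and the lower bound on $\E|G^*|$. The upper bound follows from $\E|G^*|\le V(L)$ and Lemma~\ref{lem:cont}. The second moment of $Z^*$ follows from \eqref{eq:anti} and \eqref{eq:iso}.

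The last expectation is the mean of $Z^*$ when $\zeta$ is Poisson on $L\setminus B$. In that case $Q(\zeta)\subset L\setminus B$. By the Mecke formula, the sum in $Z^*$ then has mean $\E|G^*|-|B|$, while the integral has mean $\E|G^*|$.
\end{IEEEproof}

Next, we divide the layer $L\setminus K_r$ into cells. Choose a maximal family $x_1,\ldots,x_\ell$ in this layer for which the sets $x_j+S_j/5$ are disjoint, where $S_j=S_{x_j}$. These sets have volume at least $5^{-d}\delta$ and lie in $\{u\le2^dr\}$. Hence
\begin{equation}\label{eq:count}
\ell\le C_\theta V .
\end{equation}
For any $x$ in the layer, $x+S_x/5$ meets some $x_j+S_j/5$ at a point $z$. Lemma~\ref{lem:geom}(d) gives $\frac45S_x\subset S_z\subset\frac65S_j$, so $x\in U_j\triangleq x_j+S_j/2$. The cells
\[
A_j\triangleq\big((L\setminus K_r)\cap U_j\big)\setminus(U_1\cup\cdots\cup U_{j-1})
\]
therefore partition the layer.

If $x\in A_j$ and $H\ni x$ misses $K_r$, then $|K\cap H|\le Cr$ by Lemma~\ref{lem:geom}(b). Part (c) then gives $K\cap H\subset x+s_1S_x$, for some $s_1\ge2$ that depends only on $d$ and $\theta$. Define the window $W_j\triangleq x_j+2s_1S_j$. Since $S_x\subset\frac32S_j$,
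\begin{equation}\label{eq:window}
H\text{ meets }A_j\text{ and misses }K_r\quad\Longrightarrow\quad K\cap H\subset\operatorname{int}W_j .
\end{equation}

The windows have volume at most $C_\theta$, and they have bounded overlap inside $L$. Indeed, let $y\in L\cap W_i\cap W_j$. Since $u(y)\ge\delta$, Lemma~\ref{lem:geom}(d) gives $S_i\subset C_\theta S_y$ and $S_y\subset C_\theta S_j$. Hence $x_i+S_i/5\subset x_j+C_\theta S_j$. Comparing volumes, we find that
\begin{equation}\label{eq:degree}
\text{each }L\cap W_j\text{ meets at most }C_\theta\text{ of the sets }L\cap W_i .
\end{equation}
This is the reason for discarding the shallow part. Near a corner of $K$, the overlap need not be bounded.

Finally, define the local hulls
\[
F_j\triangleq(K_r\cap W_j)\cup(K\cap\partial W_j),\qquad Q_j(\zeta)\triangleq[F_j\cup(\zeta\cap W_j)] .
\]
The set $F_j$ is compact and nonempty. Because $K\cap H$ is connected,
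\begin{equation}\label{eq:rim}
H\text{ meets }K\cap W_j\text{ and misses }F_j\quad\Longrightarrow\quad K\cap H\subset W_j\setminus K_r .
\end{equation}
By \eqref{eq:window} and \eqref{eq:rim}, a halfspace containing a point of $A_j$ misses $Q(\zeta)$ if and only if it misses $Q_j(\zeta)$. So the two hulls agree on $A_j$ for every finite $\zeta\subset L$, and
\begin{equation}\label{eq:Zj}
Z^*=\sum_{j=1}^\ell Z_j,\qquad
Z_j\triangleq\#\{x\in\zeta\cap A_j:x\notin Q_j(\zeta\setminus\{x\})\}-|A_j\setminus Q_j(\zeta)| .
\end{equation}
Each $Z_j$ has mean zero, depends only on $\zeta\cap W_j$, and satisfies $|Z_j|\le\#(\zeta\cap W_j)+C_\theta$.

\subsection{Choosing the cuts}

Call $H$ \emph{admissible} for $j$ if $K\cap H\subset W_j\setminus K_r$. A \emph{$j$-cut} is the intersection of $L$ with a finite union of such halfspaces. Removing any collection of cuts from $L$ leaves a convex set containing $K_r$. The following lemma is a local and uniform counterpart of the completeness of the convex hull proved in~\cite{BR16}.

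\begin{lemma}\label{lem:approx}
For every $\chi>0$ and every $j$, there is a variable $\Psi_j$ of the form \eqref{eq:Psi} with $\|\Psi_j-Z_j\|_2\le\chi$. It uses only $j$-cuts, and the number of its terms and the sizes of its coefficients are at most $C_{\theta,\chi}$.
\end{lemma}
\begin{IEEEproof}
Measure distances in coordinates with $x_j=0$ and $\B\subset S_j\subset\sqrt d\,\B$. Then $W_j$ has diameter at most $C_\theta$. Since $\delta\le u(x_j)\le r$, the change of coordinates alters volumes by a bounded factor.

Call a configuration $\zeta$ \emph{regular} if it meets two conditions. It has at most $n_0$ points in $W_j$. Every point $x$ counted in \eqref{eq:Zj} is at distance at least $\rho$ from both $\partial A_j$ and $Q_j(\zeta\setminus\{x\})$. The parameters $n_0$ and $\rho\in(0,1)$ are chosen below.

Within $W_j$, the $\rho$-neighborhood of the boundary of any convex set has volume at most $C_\theta\rho$. By \eqref{eq:degree}, $\partial A_j$ is covered by the boundaries of at most $C_\theta$ convex sets. The Mecke formula thus shows that the second condition fails with probability at most $C_\theta\rho$.

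We claim that, for $\rho$ small in terms of $\theta$, two regular configurations $\zeta,\zeta'$ whose local hulls are within Hausdorff distance $\rho^3$ satisfy
\begin{equation}\label{eq:close}
|Z_j(\zeta)-Z_j(\zeta')|\le C_\theta\rho^3 .
\end{equation}
The volume terms differ by at most this much, so it suffices to show that the counts agree. Let $x$ be counted for $\zeta$. Choose a unit vector $\nu$ with $\langle\nu,z-x\rangle\le-\rho$ for all $z\in Q_j(\zeta\setminus\{x\})$. Let $x'$ be an extreme point of $Q_j(\zeta')$ that maximizes $\langle\nu,\cdot\rangle$. Then $\langle\nu,x'-x\rangle\ge-\rho^3$, so $x'\notin F_j$. It follows that $x'\in\zeta'$ and $x'\notin Q_j(\zeta'\setminus\{x'\})$.

The point $x'$ is within $\rho^3$ of some $(1-t)x+tz$, with $t\in[0,1]$ and $z\in Q_j(\zeta\setminus\{x\})$. Taking inner products with $\nu$ gives $t\rho\le2\rho^3$. Hence $\|x'-x\|\le C_\theta\rho^2<\rho/2$. So $x'$ lies in $A_j$ and is counted for $\zeta'$. The points counted for $\zeta$ are at least $\rho$ apart, so the map $x\mapsto x'$ is injective. Exchanging $\zeta$ and $\zeta'$ proves \eqref{eq:close}.

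Now take a family $\mathcal H$ of at most $C_{\theta,\rho}$ halfspaces, with normals in a fine net of the sphere and offsets in a fine grid. If these are fine enough, two nonempty compact convex subsets of $W_j$ that meet the same members of $\mathcal H$ have support functions within $\rho^3$. They are then within Hausdorff distance $\rho^3$. Consider the bits $\I(H\cap Q_j(\zeta)=\emptyset)$ for $H\in\mathcal H$. A bit is constant if $H$ meets $F_j$ or misses $K\cap W_j$. Otherwise $H$ is admissible by \eqref{eq:rim}, and the bit equals $\I(\zeta\cap H=\emptyset)$.

Define a function $Y$ of the nonconstant bits as follows. If some regular configuration has the given bits, fix one and let $Y$ be its value of $Z_j$. Otherwise let $Y=0$. Then $|Y|\le n_0+C_\theta$, and $|Y-Z_j|\le C_\theta\rho^3$ on regular configurations. With $J=\#(\zeta\cap W_j)$, we get
\[
\E(Y-Z_j)^2\le C_\theta\rho^6+C_\theta(n_0+1)^2\rho+\E\big[(2J+C_\theta)^2\,\I(J>n_0)\big].
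\]
Since $J$ is Poisson with mean at most $C_\theta$, choosing $n_0$ and then $\rho$ makes this at most $\chi^2$. As $\E Z_j=0$, the same bound holds for $\Psi_j\triangleq Y-\E Y$.

Expand $Y$ as a multilinear polynomial in the bits. It has at most $2^{\#\mathcal H}$ terms, with coefficients of size at most $2^{\#\mathcal H}(n_0+C_\theta)$. Each monomial is $\I(\zeta\cap B=\emptyset)$ for a $j$-cut $B$, and has mean $e^{-|B|}$. Thus $\Psi_j$ has the required form.
\end{IEEEproof}

We can now bound the local risk in the Poisson model.

\begin{lemma}\label{lem:poisson}
Fix $\varepsilon\in(0,1]$. Uniformly in $K$ as $V=V(K)\to\infty$,
\[
\inf_T\ \sup_{K'}\ \E_{K'}(T-|K'|)^2\ge(1-o(1))V .
\]
Here $K'$ ranges over the convex bodies in $K$ with $|K\setminus K'|\le\varepsilon V$, and $T$ is based on a Poisson process of unit intensity on $K'$.
\end{lemma}
\begin{IEEEproof}
Fix $\theta<\varepsilon/10$ and put $\Psi=\sum_j\Psi_j$. The differences $\Psi_j-Z_j$ are centered, and two of them are independent when their windows are disjoint inside $L$. By \eqref{eq:count} and \eqref{eq:degree},
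\[
\|\Psi-Z^*\|_2^2\le C_\theta\chi^2V\le\theta^2V
\]
for a suitable $\chi$ depending only on $d$ and $\theta$. The cuts and coefficients of $\Psi$ satisfy the assumptions of Lemma~\ref{lem:prior}, with $b=C_\theta$ and $k\le C_\theta V$.

By Lemma~\ref{lem:star}, $\Delta=\E[Z^*\Psi]$. So $|\Delta|/\|\Psi\|_2$ is the norm of the projection of $Z^*$ on $\Psi$. Both this norm and $\|\Psi\|_2$ are at least
\[
\|Z^*\|_2-\|Z^*-\Psi\|_2\ge(1-3\theta)\sqrt V .
\]
Choose $p$ small in terms of $\theta$, and then take $V$ large. Lemma~\ref{lem:prior} gives
\begin{equation}\label{eq:bayes}
\E(T-|L_\xi|)^2\ge(1-4\theta)^2V\quad\text{for every }T.
\end{equation}

The closure of $L_\xi$ is a convex body of the same volume, and $|K\setminus L_\xi|\le\theta V+b\sum_\alpha\xi_\alpha$. If $p$ is small enough, the Chernoff bound shows that this exceeds $2\theta V$ with probability at most $e^{-c_\theta V}$. We may assume that $T$ takes values in $[|K|-\varepsilon V,|K|]$. Its error is then always at most $C_\theta V$. The bodies outside the stated range therefore contribute $o(1)$ to \eqref{eq:bayes}. Since $\theta$ can be arbitrarily small, the lemma follows.
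\end{IEEEproof}

\subsection{Lower bounds via volume estimation}

B\'ar\'any and Larman~\cite{BL88} proved that $nm_n(K)\ge c(\ln n)^{d-1}$ for all convex bodies and all large $n$. Scale $K$ to have volume $\lambda=n(1+1/\ln n)$. By Lemma~\ref{lem:fixed}(a),
\[
V=(1+o(1))nm_n\to\infty
\]
uniformly in $K$. Apply Lemma~\ref{lem:poisson} with $\varepsilon/2$. For large $n$, its bodies $K'$ belong to $\mathcal N_{n,\varepsilon}(K)$. By Lemma~\ref{lem:fixed}(c), they have volume at least $n(1+1/(2\ln n))$. A Poisson process on $K'$ thus has at least $n$ points with probability $1-O(n^{-10})$.

Let $T$ be any volume estimator for $n$ samples, clipped to $[\lambda-\varepsilon V/2,\lambda]$. We can apply it to $n$ points chosen at random from the Poisson process, and return $\lambda$ if there are too few. Hence, for $n$ independent uniform samples,
\begin{equation}\label{eq:vollower}
\sup_{K'}\E_{K'}(T-|K'|)^2\ge(1-o(1))V=(1-o(1))\,\lambda^2\,\frac{m_n(K)}n .
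\end{equation}
Dividing by $|K'|^2\le\lambda^2$ gives a lower bound for relative error.

Now let $\hat M$ be any missing mass estimator. Under $K'$, we have $1/|K'|=(1-M_n)/|[X^n]|$. Define $1/T$ by clipping $(1-\hat M)/|[X^n]|$ to $[1/\lambda,\,1/(\lambda-\varepsilon V/2)]$. Then
\[
\big|T-|K'|\big|\le\lambda^2\Big|\frac1T-\frac1{|K'|}\Big|\le\frac{\lambda^2}{|[X^n]|}\,|\hat M-M_n| .
\]
By Lemma~\ref{lem:fixed}(c), $|[X^n]|\ge(1-o(1))\lambda$ with probability $1-O(n^{-10})$. Combining this with \eqref{eq:vollower} gives our main result.

\begin{theorem}\label{thm:local}
Fix $d\ge2$ and $\varepsilon\in(0,1]$. Uniformly over convex bodies $K\subset\mathbb{R}^d$,
\[
R^*_{n,\varepsilon}(K)\ge(1-o(1))\frac{m_n(K)}n .
\]
Consequently, by Theorem~\ref{thm:GT},
\[
\lim_{\varepsilon\to0}\ \limsup_{n\to\infty}\ \sup_K\left|\frac{R^*_{n,\varepsilon}(K)}{R_n(\MGT,K)}-1\right|=0 .
\]
The same statements hold for volume estimation under squared relative error, with \eqref{eq:vol} in place of $\MGT$.
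\end{theorem}

Two classical facts now identify the worst case. Groemer~\cite{Groemer74} proved that $m_n(K)\le m_n(\B)$ for every convex body $K$ and every $n\ge d+1$. Also, $n^{2/(d+1)}m_n(\B)\to\gamma_d$, with $\gamma_d$ as in \eqref{eq:gamma}. This limit is due to R\'enyi and Sulanek~\cite{RS63} for $d=2$ and to Wieacker in general; see~\cite{Schuett94}. Using Theorem~\ref{thm:GT} for the upper bound, and Theorem~\ref{thm:local} at $K=\B$ for the lower bound, we obtain the following.

\begin{theorem}\label{thm:global}
For fixed $d\ge2$, the minimax risk over uniform distributions on convex bodies in $\mathbb{R}^d$ is
\[
R_n^*=(\gamma_d+o(1))\,n^{-(d+3)/(d+1)},
\]
and $\MGT$ attains it to first order. The minimax mean squared relative error for the volume has the same expansion, and \eqref{eq:vol} attains it to first order.
\end{theorem}

\section{Confidence Intervals}\label{sec:clt}

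The decomposition in Section~\ref{sec:loc} also gives the limit law of the error. Take $|K|=n$, so that $V\to\infty$, and fix $\theta$. The indicators of $x\in G$ and $x\in G^*$ can only decrease when a point is added to $\eta$. For this pair, the double integral in \eqref{eq:iso} is therefore nonnegative, and $\E ZZ^*\ge\E|G\cap G^*|$. By Lemma~\ref{lem:star},
\begin{equation}\label{eq:ZZ}
\E(Z-Z^*)^2\le\E|G\,\triangle\,G^*|\le(4\theta+\omega(\theta))V .
\end{equation}

The sum \eqref{eq:Zj} has at most $C_\theta V$ centered terms, with third absolute moments at most $C_\theta$. Its variance is at least $V/2$, and by \eqref{eq:degree} it has a dependency graph of degree at most $C_\theta$. For such a sum, the Berry--Esseen bound of Chen and Shao~\cite{CS04} puts $Z^*/\|Z^*\|_2$ within Kolmogorov distance $C_\theta V^{-1/2}$ of the standard normal law. The same graph shows that $|G^*|=\sum_j|A_j\setminus Q_j(\zeta)|$ has variance at most $C_\theta V$.

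Let $n\to\infty$ and then $\theta\to0$ in \eqref{eq:ZZ}. Uniformly in $K$, the variable $Z/\sqrt V$ is asymptotically standard normal, and $|G|/V\to1$ in probability.

To pass to $n$ samples, write $\eta=\{X_1,\ldots,X_J\}$, where $J$ is an independent Poisson variable with mean $n$. Then $Z=N_J-nM_J$, and $N_J/V\to1$ in probability. For fixed $a$ and $|j-n|\le a\sqrt n$, Lemma~\ref{lem:fixed}(b) gives, for large $n$,
\[
\E|N_{j+1}-N_j|\le m_j+j(m_{j-1}-m_j)\le Cm_n,\qquad n\,\E|M_{j+1}-M_j|\le Cm_n .
\]
The event $|J-n|\le a\sqrt n$ has probability at least $1-a^{-2}$. On this event, $|N_J-N_n|+n|M_J-M_n|$ has mean at most $Ca\sqrt n\,m_n$. This is $o(\sqrt V)$, because $m_n\to0$. Letting $a\to\infty$ proves the following.

\begin{theorem}\label{thm:clt}
Fix $d\ge2$, and let $\Phi$ be the standard normal distribution function. For $n$ uniform samples from a convex body $K\subset\mathbb{R}^d$,
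\[
\lim_{n\to\infty}\ \sup_K\ \sup_{z\in\mathbb{R}}\left|\P\Big(\frac{N_n-nM_n}{\sqrt{N_n}}\le z\Big)-\Phi(z)\right|=0 .
\]
\end{theorem}

For $z>0$, the interval with endpoints $(N_n\pm z\sqrt{N_n})/n$ thus covers the missing mass with probability tending to $2\Phi(z)-1$, uniformly over convex bodies. The identity $|K|=|[X^n]|/(1-M_n)$ turns it into an interval for the volume.

\section{Summary and Future Directions}

For uniform samples from a convex body in a fixed dimension $d\ge2$, the fraction of vertices is a first-order optimal estimator of the missing mass. This holds in the worst case, where the constant is $\gamma_d$, and in the local minimax sense at every body. In contrast to the case of an alphabet, knowing that the distribution is uniform does not allow a better minimax constant than that of Good-Turing.

Our proofs give no useful rate for the $o(1)$ terms, so the second-order term of $R_n^*$ remains open. The constants also depend heavily on $d$, and we do not know how fast $d$ may grow with $n$. Finally, Lemma~\ref{lem:prior} does not use convexity. It may give exact constants in other models with unknown support, such as those with monotone or H\"older boundaries.

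\end{document}
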